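# The Price of Long Traces: Statistical Chain-of-Thought Verification with a Soundness Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned verifiers check a reasoning trace one step at a time, and accepting a faulty trace usually costs far more than rejecting a correct one. Balcan, Blum, Fragkia, Li and Sharma showed that in online learning, verifying a whole trace is no harder than verifying one step after a correct prefix. Both the soundness and the completeness mistake bounds carry over unchanged.

We ask whether this remains true in statistical learning. It does for perfectly sound verifiers and for verifiers that treat both errors equally. In between it fails, and we find the exact exponent of the loss. Suppose prefixes can be verified with $k\ge1$ soundness mistakes and boundedly many completeness mistakes, in the leave-one-out sense. Then traces of length $L$ can be verified with $K\ge k$ soundness mistakes and $O(L^{1/\lfloor K/k\rfloor})$ completeness mistakes. The exponent is optimal for every $k$ and $K$.

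We also show that the statistical tradeoff for traces determines, for every verifier class and up to constant factors, how well a weak generator can be amplified. This needs no online learnability and only one round of expert feedback on the learner's own outputs.

## 1 Introduction

Language models write more reasoning than experts can read, so learned verifiers check it in their place. Such a verifier judges individual steps, but it is used to accept or reject entire traces. It makes a *soundness* mistake when it accepts faulty reasoning, and a *completeness* mistake when it rejects correct reasoning.

Balcan et al. [1] developed an online theory of the tradeoff between these mistakes. At its center is a reduction to *prefix verification*, where the learner judges the last step of a prefix whose earlier steps are promised to be correct. The reduction preserves both mistake bounds for every trace length. They then convert the mistake bounds into guarantees for a generator on problems drawn from a fixed distribution.

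This final goal is statistical, and online learnability is a strong assumption. It fails even for verifiers that compare a rational score with an unknown threshold. It is therefore natural to start from a statistical guarantee for single steps, and to ask what it gives for whole traces.

### 1.1 Main Contributions

**From prefixes to traces.** Our main question is the following.

> *(a) Does a statistical soundness–completeness guarantee for prefixes give the same guarantee for traces? If not, what is the price of length?*

We count leave-one-out mistakes, so $k$ mistakes correspond to an error probability of $k/(m+1)$ from $m$ samples. Suppose prefixes can be verified with soundness budget $k$ and boundedly many completeness mistakes. Let $d$ be the VC dimension of the prefix problem.

| Setting | Soundness budget for traces | Growth of completeness mistakes with $L$ |
|---|---|---|
| Online [1] | $k$ | none |
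| Statistical, $k=0$ | $0$ | none (Theorem 1) |
| Statistical | at least $d$ | none (Theorem 1) |
| Statistical, $k\ge1$ | $K\ge k$ | $L^{1/\lfloor K/k\rfloor}$, optimal exponent (Theorem 2) |

The worst-case exponent is a staircase. Raising the budget from $k$ to $2k-1$ leaves it at $1$, and one further soundness mistake lowers it to $1/2$. The lower bound holds for a single class of finite VC dimension.

**Amplification.** The guarantee for generators in [1] gives a sufficient condition. We ask for a matching necessary one.

> *(b) Which property of a verifier class determines how well it can amplify a weak generator?*

The answer is its statistical tradeoff for traces, up to constant factors (Theorem 4). Its tradeoff for prefixes gives the answer up to polylogarithmic factors in $L$ (Theorem 3).

### 1.2 Related Work

Balcan, Blum, Li and Sharma [2] introduced PAC learning of chain-of-thought verifiers, with sample complexity logarithmic in $L$. For chain-of-thought generation, Hanneke, Mehalel and Moran [3] removed the dependence on length, and Li [4] obtained the optimal rate; see also [5]. Those length-free bounds concern a single error probability. Theorem 2 shows that length can matter polynomially once two error probabilities are controlled separately. The known dependence on bag size in multiple-instance learning [13] is logarithmic, and also concerns a single error probability.

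Our warm-up uses known methods. Leave-one-out prediction and its relation to expected error come from [7, 8], and the promise makes prefix verification a partial concept class [9]. Perfect soundness is handled by the closure algorithm [10, 2]. Lemma 7 adapts to promised prefixes the spanning argument of Pabbaraju [6] and Li [4], which builds on work of Hanneke et al. described in [6].

Budgeted online tradeoffs appear in [11, 12, 1], where root-type bounds in $|H|$ arise from an egg-dropping recursion. Our recursion has a similar shape, but it runs over step positions and must survive the removal of any one label. We also borrow ideas from Clarkson–Shor sampling [14], stable compression [15], boosting [16] and Valiant–Vazirani isolation [17].

### 1.3 Structure of the Paper

Section 2 gives the model and the results. Section 3 proves the results on verification, Section 4 treats generators, and Section 5 lists open questions.

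## 2 Technical Overview

### 2.1 Formal Definition of Statistical Verification

**Traces and verifiers.** Let $X$ and $\Sigma$ be countable sets of problems and reasoning steps. A *trace* is a pair $z=(x,\tau_{1:\ell})$ with $1\le\ell\le L$. Its prefix of length $j$ is written $z^j$ and is itself a trace. A verifier is a map $h:X\times\Sigma^*\to\{\text{yes},\text{no}\}$, and the expert is an unknown member of a known class $H$.

The *label* $\mathrm{loc}_h(z)$ is the least $j$ with $h(z^j)=\text{no}$, or $\infty$ if there is none. The trace is *good* for $h$ if its label is $\infty$, and *bad* otherwise. It is *promised* for $h$ if its label is $\ell$ or $\infty$, so that only its last step can be wrong.

**Rules.** A *batch* is a finite sequence of traces. A *rule* receives a batch, an index $i$, and the labels of all traces except the $i$th. It then accepts or rejects $z_i$.

**Definition.** A deterministic rule is a $(k,n)$ *trace rule* if, for every batch and every $h\in H$, it accepts at most $k$ bad traces and rejects at most $n$ good ones. It is a $(k,n)$ *prefix rule* if this holds whenever all traces in the batch are promised for $h$. We write $C_L(H,k)$ and $P_L(H,k)$ for the least $n$ achieved by a trace rule and by a prefix rule, respectively.

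Clearly $P_L(H,k)\le C_L(H,k)$. We charge only for wrong verdicts, since these are what affect a generator. Our lower bound therefore also holds when wrong error locations are charged, as in [1].

A set of traces is *shattered* if, for each subset, some $h\in H$ makes all the traces promised and exactly that subset good. Let $d$ be the largest size of a shattered set. It is at most the VC dimension of $H$.

### 2.2 From Prefixes to Traces

At the two ends of the tradeoff, length costs nothing.

**Theorem 1.** *For every $H$ and $L$:*

*(a) $C_L(H,0)=P_L(H,0)$.*

*(b) Some trace rule makes at most $d$ mistakes in total, and every $(k,n)$ prefix rule satisfies $d\le 2(k+n)$.*

Our main result describes the interior.

**Theorem 2.** *Let $1\le k\le K$ be integers and let $T=\lfloor K/k\rfloor$.*

*(a) If $P_L(H,k)\le n$, then, with an absolute implied constant,*
$$C_L(H,K)=O\big(K^4(k+n)^2\,L^{1/T}\big).$$

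*(b) For every $0<\varepsilon<1/T$ there is a class $H$ of VC dimension at most $k(T+1)$ such that $P_L(H,k)=O(k/\varepsilon)$ for all $L$, and*
$$C_L(H,K)\ge L^{1/T-\varepsilon}\quad\text{for all sufficiently large }L.$$

**Algorithmic approach.** We first use Theorem 1(b) to reduce to a batch with few bad traces. We then maintain a set of steps at which a first error may still lie. In each of $T$ rounds we choose $k$ observed errors and use them to shrink this set. A trace is rejected unless its number of candidate steps falls below a threshold, which decreases by a factor $L^{1/T}$ per round. The choices are canonical, so hiding any other error changes nothing. Each round therefore costs at most $k$ soundness mistakes.

**Proof overview for the lower bound.** We place a random graph on the steps of many traces, and let the wrong steps form a clique. Because of the promise, a batch of prefixes has at most one uncertain step per problem. These steps span a sparse graph, so prefixes are easy. A batch of whole traces contains every step. Any $T$ observed errors then extend to a clique through every other trace.

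A constant-factor increase in the budget makes the bound linear in $n$.

**Theorem 3.** *For all integers $k,T\ge1$,*
$$C_L(H,22Tk)\le 44\,T^2(2L)^{1/T}P_L(H,k).$$

With $T=\lceil\log_2 2L\rceil$, the two tradeoffs agree up to factors $O(\log L)$ in soundness and $O(\log^2L)$ in completeness.

### 2.3 Improving Weak Generators

The search procedure of [1] builds a trace by drawing candidate steps until the verifier accepts one. If it times out, it abstains. Let $p^*$ be its abstention probability when the verifier is the expert. For the $(\alpha,\gamma)$-good history-dependent generators of [1], with timeout parameter $\delta$, one has $p^*\le1-\gamma+\delta$.

**Theorem 4.** *Probabilities below include the training randomness.*

*(a) Fix $K$. From $m$ offline expert transcripts and one batch of at most $m$ expert-labeled outputs, one can learn a generator that outputs a bad trace with probability at most $K/(m+1)$. It abstains with probability at most*
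$$p^*+\frac{3C_L(H,K)+2K}{m+1}.$$

*(b) Suppose an interactive procedure uses $m$ training problems, outputs a bad trace with probability at most $a/(m+1)$, and abstains with probability at most $p^*+b/(m+1)$. If this holds for all $m$, experts, distributions and generators, then*
$$C_L(H,\lfloor2ea\rfloor)\le2e(a+b).$$

Section 4 states the conventions for part (b).

## 3 Statistical Chain-of-Thought Verification

### 3.1 Warm-up: The Two Ends of the Tradeoff

A learner has *rates* $(a,b)$ at sample size $m$ if the following holds for every distribution and every $h\in H$. After $m$ independent labeled traces, a fresh trace is bad and accepted with probability at most $a/(m+1)$. It is good and rejected with probability at most $b/(m+1)$.

**Lemma 5.** *(a) A $(k,n)$ trace rule gives rates $(k,n)$ at every sample size. A prefix rule does the same for distributions on promised traces.*

*(b) Rates $(a,b)$ at sample size $m$ give a randomized rule for batches of size $m+1$. It makes at most $ea$ soundness and $eb$ completeness mistakes in expectation.*

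*Proof.* For (a), insert the test trace into the sample at a uniformly random position and apply the rule. That position is independent of the resulting batch.

For (b), judge $z_i$ by training on $m$ uniform draws from the other indices. Now run the learner on the uniform distribution over all $m+1$ indices. With probability at least $1/(e(m+1))$, the test index is $i$ and the sample misses $i$. Conditioned on this event, the learner behaves as the rule does. Sum over the bad indices, and separately over the good ones. ∎

**Lemma 6.** *Suppose a randomized rule always rejects at most $b$ good traces in expectation, and the rejection probabilities of any $K+1$ bad traces sum to at least $\theta>0$. Then there is a $(K,(K+1)b/\theta)$ trace rule. In particular, expected mistake counts $(a,b)$ give a $(\lfloor2a\rfloor,2b)$ trace rule.*

*Proof.* Reject when the rejection probability is at least $\theta/(K+1)$. Among any $K+1$ bad traces, one is rejected. At most $(K+1)b/\theta$ good traces reach the threshold. For the last claim take $K=\lfloor2a\rfloor$ and $\theta=K+1-a\ge(K+1)/2$. ∎

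A *legal tree* is a finite binary decision tree that queries prefixes, such that every prefix on the path of any $h\in H$ is promised for $h$. Reading a trace until its first wrong step is a legal tree, whose leaves are the possible labels.

**Lemma 7.** *Given finitely many legal trees, one can predict the leaf reached in each tree from the leaves reached in the others, with at most $d$ wrong predictions for each $h\in H$.*

*Proof.* Let $\mathcal F$ be the set of leaf tuples produced by $H$. For a node $\nu$, let $\psi_\nu:\mathcal F\to\{0,1\}$ indicate that the path visits $\nu$. For an internal node, let $\phi_\nu$ indicate that the path visits $\nu$ and answers yes.

The children of $\nu$ have visit indicators $\phi_\nu$ and $\psi_\nu-\phi_\nu$. So each $\psi_\nu$ is a linear combination of $1$ and the functions $\phi$ at proper ancestors of $\nu$. The indicator of a tuple is a product of leaf indicators. Hence the monomials $\prod_{i\in I}\phi_{\nu_i}$, with $\nu_i$ in tree $i$, span all real functions on $\mathcal F$.

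If $|I|>d$, the prefixes at these nodes are not shattered. By legality, there is then a set $J\subseteq I$ with
$$\prod_{i\in J}\phi_{\nu_i}\prod_{i\in I\setminus J}(\psi_{\nu_i}-\phi_{\nu_i})=0\quad\text{on }\mathcal F.$$
Expanding writes the monomial as a combination of monomials with smaller $\sum_i(1+\operatorname{depth}\nu_i)$. By induction, the monomials with $|I|\le d$ already span.

For $W\subseteq\mathcal F$, let $W_{-i}$ be its projection omitting coordinate $i$. Choose from these monomials a basis for the functions on $W$. At most $|W_{-i}|$ basis elements omit tree $i$, since they are linearly independent functions on $W_{-i}$. Each basis element involves at most $d$ trees, so
$$\sum_i\big(|W|-|W_{-i}|\big)\le d|W|.\tag{1}$$

For each $i$, partition $\mathcal F$ into *groups* of tuples that agree outside coordinate $i$. Build a flow network with capacity $|g|-1$ from the source to each group $g$, capacity $1$ from $g$ to each member, and capacity $d$ from each tuple to the sink. A cut whose source side contains exactly the tuples $W$ has capacity at least
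$$d|W|+\sum_g\min(|g|-1,|g\setminus W|)=d|W|+\sum_g(|g|-1)-\sum_i(|W|-|W_{-i}|).$$
By (1), an integral flow saturates all source edges. It charges all but one member of each group, and charges each tuple at most $d$ times. Predict according to the uncharged member. ∎

*Proof of Theorem 1.* (a) Accept $z_i$ when every verifier consistent with the other labels finds it good. This rule is sound. Suppose that under $h$ it rejects the good traces indexed by $I$. For each $i\in I$, choose $h_i$ that agrees with $h$ on the other labels and gives $z_i$ a finite label $j_i$.

Consider the batch $(z_i^{j_i})_{i\in I}$. Under $h$, all its members are good. Under $h_i$, all are promised and only the $i$th is bad. A sound prefix rule must reject the $i$th member under $h_i$, and it sees the same input under $h$. Thus $|I|\le P_L(H,0)$.

(b) The first claim is Lemma 7. On a shattered set of size $d$, there are $d2^{d-1}$ pairs of labelings that differ in one place. Each pair forces a mistake at that place under one of its two labelings. Hence $d2^{d-1}\le(k+n)2^d$. ∎

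### 3.2 Reduction to Verifying Prefixes

We now prove Theorem 2(a). Fix a $(k,n)$ prefix rule, a batch, and an integer $r\ge1$. A *step* is a pair $(i,j)$, identified with the prefix $z_i^j$. Let
$$E(h)=\{(i,\mathrm{loc}_h(z_i)):z_i\text{ is bad for }h\}$$
be the set of first errors. A *face* is a subset of some $E(h)$ with $|E(h)|\le r$, and a *$k$-face* is a face of size $k$. Put
$$\beta=(k+1)\,r\,\big(1+4(k+2)n\big).$$

**Lemma 8.** *Let $V$ contain at most $s$ steps of each trace, where $s\ge1$ is real. The $k$-faces inside $V$ can be ordered so that, for each of them, the set*
$$N(\sigma)=\{v\in V\setminus\sigma:\ \sigma\cup\{v\}\text{ is a face whose earliest }k\text{-subset is }\sigma\}$$
*has size at most $\beta s$.*

*Proof.* Let $B$ be any nonempty family of $k$-faces inside $V$. Let $A$ consist of the $(k+1)$-faces all of whose $k$-subsets lie in $B$. We show that
$$|A|\le rs\big(1+4(k+2)n\big)|B|.\tag{2}$$
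Given (2), some $\sigma\in B$ lies in at most $\beta s$ members of $A$. Start with $B$ equal to all $k$-faces inside $V$. Repeatedly place such a $\sigma$ next and delete it from $B$. This gives the required order.

For each face $\sigma$, fix a witness $h_\sigma$ with $\sigma\subseteq E(h_\sigma)$ and $|E(h_\sigma)|\le r$. Call $\rho\in A$ *crowded* if some $v\in\rho$ lies in a trace that is bad for $h_{\rho\setminus\{v\}}$. For each member of $B$ there are at most $rs$ choices of such a step $v$. So at most $rs|B|$ members of $A$ are crowded. Let $A'$ be the rest.

Put $q=1/(2(k+2)r)$. Independently in each trace, select at most one step, giving each step of $V$ probability $q/s$. Let $Z$ be the selected set, viewed as a batch of prefixes.

Say that $\rho\in A'$ *survives* if $\rho\subseteq Z$ and every step of $Z\setminus\rho$ lies in a trace that is good for $h_\rho$ and for all $h_{\rho\setminus\{v\}}$, $v\in\rho$. These $k+2$ witnesses have at most $(k+2)r$ bad traces in total. Each trace contributes a step with probability at most $q$. By independence across traces,
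$$\Pr[\rho\text{ survives}]\ge(q/s)^{k+1}\big(1-(k+2)rq\big)=\tfrac12(q/s)^{k+1}.$$

Suppose $\rho$ survives. Under $h_\rho$, all of $Z$ is promised and its bad members are exactly $\rho$. The prefix rule accepts at most $k$ of them, so it rejects some $v\in\rho$. Let $\sigma=\rho\setminus\{v\}$. Since $\rho$ is not crowded, the trace containing $v$ is good for $h_\sigma$. So under $h_\sigma$, all of $Z$ is promised and its bad members are exactly $\sigma$. The rule sees the same input when judging $v$, and now makes a completeness mistake.

For each $\sigma\in B$ contained in $Z$, this can happen for at most $n$ steps $v$. Taking expectations gives
$$\tfrac12(q/s)^{k+1}|A'|\le n\,(q/s)^k|B|.$$
Thus $|A'|\le4(k+2)rns|B|$, which proves (2). ∎

Fix one such order for each pair $(V,s)$, independently of the labels. Let $s_t=L^{1-t/T}$.

> **Algorithm Flag$(E)$.** Let $V_0$ be the set of all steps. For $t=1,\dots,T$:
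>
> 1. If $E\cap V_{t-1}$ contains no $k$-face, stop.
> 2. Let $\sigma_t$ be the earliest $k$-face in $E\cap V_{t-1}$, in the order for $(V_{t-1},s_{t-1})$.
> 3. Flag every trace that contains at least $s_t$ steps of $N(\sigma_t)$.
> 4. Let $V_t$ consist of the steps of $N(\sigma_t)$ in unflagged traces.

Each $V_t$ has at most $s_t$ steps per trace, so the orders are defined. The *flagging rule* runs Flag on the first errors of the traces other than $z_i$, and rejects $z_i$ if it is flagged.

**Lemma 9.** *For every $h\in H$, the flagging rule rejects at most $T\beta L^{1/T}$ good traces. If $|E(h)|\le r$, it accepts at most $Tk$ bad traces.*

*Proof.* Write $E=E(h)$. Every good trace is judged by the same run, Flag$(E)$. By Lemma 8, round $t$ flags at most $\beta s_{t-1}/s_t=\beta L^{1/T}$ traces.

Now suppose $|E|\le r$, so every subset of $E$ is a face. Call $v\in E$ *exceptional* if, in the run Flag$(E)$, it belongs to some $\sigma_t$, or it belongs to $V_{t-1}$ and the run stops in round $t$. A stopping round has $|E\cap V_{t-1}|<k$. So there are at most $Tk$ exceptional steps.

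Let $v\in E$ be any other step. If $v\in V_{t-1}$, then round $t$ does not stop, and $\sigma_t\cup\{v\}$ is a face whose earliest $k$-subset is $\sigma_t$. Hence $v\in N(\sigma_t)$, and either its trace is flagged or $v\in V_t$. Since $s_T=1$, the set $V_T$ is empty. So the trace containing $v$ is flagged.

Finally, deleting $v$ from $E$ changes no $\sigma_t$ and no stopping decision. The run Flag$(E\setminus\{v\})$, which judges this trace, therefore flags it too. ∎

*Proof of Theorem 2(a).* We may assume $K=Tk$, and by Theorem 1(b) that $1\le d\le2(k+n)$. Put $\eta=1/(4(K+1))$ and $r=16(K+1)d$.

Place each index in a set $F$ independently with probability $\eta$. For $i\notin F$, let $c_i$ be the label that Lemma 7 predicts for $z_i$ in the sub-batch $F\cup\{i\}$. These guesses use only the labels in $F$. The probability of a set $F\not\ni i$ is $(1-\eta)/\eta$ times that of $F\cup\{i\}$, and each sub-batch has at most $d$ wrong predictions. Hence
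$$\mathbb E\,\big|\{i\notin F:c_i\text{ is wrong}\}\big|\le d/\eta=r/4.$$

Define a randomized rule as follows. Accept if $i\in F$. Reject if $i\notin F$ and $c_i\ne\infty$. Otherwise apply the flagging rule to the sub-batch $I=\{j\notin F:c_j=\infty\}$. The expected number of rejected good traces is at most $r/4+T\beta L^{1/T}$.

Fix any $K+1$ bad traces. The probability that one of them lies in $F$ is at most $1/4$. By Markov's inequality, so is the probability that more than $r$ guesses are wrong. If neither event occurs, $I$ contains at most $r$ bad traces. By Lemma 9, one of the fixed traces is then rejected.

Lemma 6 with $\theta=1/2$ now gives
$$C_L(H,K)\le2(K+1)\big(r/4+T\beta L^{1/T}\big)=O\big(K^3k\,d\,(n+1)L^{1/T}\big).$$
The claim follows from $k\le K$ and $d\le2(k+n)$. ∎

### 3.3 Clique Verifiers: A Matching Lower Bound

Fix integers $T\ge1$ and $D,L\ge2$, and put
$$\mu=16(T+1)\ln L,\qquad p=(\mu/L)^{1/T},\qquad M=\lfloor L^{-3/D}/p\rfloor.$$
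Assume $M>T$. This implies $p<1$, $L>100$ and $M\le L$.

**Lemma 10.** *There is an $M$-partite graph $G_L$, with parts of size $L$, such that:*

*(i) any $T$ vertices in distinct parts have between $\mu/2$ and $2\mu$ common neighbors in each other part;*

*(ii) any $t\ge1$ vertices in distinct parts span fewer than $Dt$ edges.*

*Proof.* Include each edge between different parts independently with probability $p$. Each count in (i) is binomial with mean $\mu$. By Chernoff bounds, (i) fails with probability at most $L^{2T+1}\cdot2e^{-\mu/8}=2/L$.

A fixed set of $t\le M$ vertices spans at least $Dt$ edges with probability at most
$$\Big(\frac{etp}{2D}\Big)^{Dt}\le(Mp)^{Dt}\le L^{-3t}.$$
There are at most $L^{2t}$ such sets, so (ii) fails with probability at most $1/(L-1)$. The two failure probabilities sum to less than one. ∎

**The verifier class.** Use a single step symbol, and one problem for each part of $G_L$. Identify the $j$th vertex of a part with the length-$j$ prefix for that problem. For each clique $Q$ of size at most $T+1$, let $h_Q$ answer no exactly on the vertices of $Q$.

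Take $k$ copies of this construction on disjoint sets of problems. A member of $H$ chooses one clique in each copy, so $H$ is a layered product in the sense of [1]. Add a problem $x_0$ on which every verifier always answers yes. Each verifier rejects at most $k(T+1)$ prefixes, which bounds the VC dimension.

**Lemma 11.** *The class $H$ has a $(k,2Dk)$ prefix rule, for prefixes of any length.*

*Proof.* It suffices to give a $(1,2D)$ rule for one copy. Accept a prefix if it is not a vertex, or if the batch contains a longer prefix for the same problem. If a prefix occurs twice, copy its label. By the promise, these decisions are correct.

Let $Z$ be the set of vertices that are the longest prefix of their problem in the batch. They lie in distinct parts. By (ii), repeatedly removing a vertex of minimum degree orders $Z$ so that each vertex has fewer than $2D$ later neighbors.

To judge a remaining $v\in Z$, find the earliest bad vertex $u$ of $Z\setminus\{v\}$. Reject exactly when $u$ exists and $v$ is a later neighbor of $u$. The bad vertices form a clique, so only the earliest can be accepted. All good vertices are judged using the same $u$, so fewer than $2D$ are rejected. ∎

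**Lemma 12.** *Consider the batch consisting of the $kM$ length-$L$ traces of the $k$ copies, together with any number of traces for $x_0$. Suppose a randomized rule makes at most $a$ soundness and $b$ completeness mistakes in expectation, for every $h\in H$. Then*
$$a\ge k(T+1)\Big(1-\frac{4b}{M-T}\Big).$$

*Proof.* Any set of at most $T$ vertices in distinct parts can be padded to $T$ such vertices, so by (i) it has a common neighbor. Hence $(T+1)$-cliques exist. Choose one uniformly and independently in each copy, and let $h$ be the resulting verifier.

Fix a copy, with clique $Q$, and choose $v\in Q$ uniformly. Let $h'\in H$ be obtained from $h$ by replacing $Q$ with $Q\setminus\{v\}$. Conditioned on $h'$, the vertex $v$ is uniform among the common neighbors of $Q\setminus\{v\}$. By (i), it lies in any given part with probability at most $4/(M-T)$.

When the rule judges the trace containing $v$, it sees the same labels under $h$ and $h'$. That trace is good for $h'$, and the rejection probabilities of the good traces under $h'$ sum to at most $b$. So it is rejected with probability at most $4b/(M-T)$. Multiplying the acceptance probability by $T+1$ and summing over the $k$ copies proves the claim. ∎

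*Proof of Theorem 2(b).* Let $D=\lceil4/\varepsilon\rceil$. Build the class from the disjoint union of the graphs $G_L$ over all large $L$, each with its own problems. Property (ii) holds for the union, so Lemma 11 still gives $P_L(H,k)\le2Dk$ for every $L$.

Apply Lemma 12 to the component $G_L$, with $a=K\le k(T+1)-1$. It gives
$$C_L(H,K)\ge\frac{M-T}{4k(T+1)}.\tag{3}$$
Since $M\ge L^{1/T-3\varepsilon/4-o(1)}$, the right side exceeds $L^{1/T-\varepsilon}$ for large $L$. ∎

**Remark.** For a single $L$, take $k=1$ and $D=\lceil3\log_2L\rceil$. Then $P_L(H,1)=O(\log L)$, while (3) exceeds every power of $\log L$ when $K=T=o(\log L/\log\log L)$. So if completeness is to lose only a polylogarithmic factor, the $O(\log L)$ loss in soundness from Theorem 3 is optimal up to a factor $\log\log L$.

### 3.4 A Reduction with Linear Dependence on Completeness

*Proof of Theorem 3.* Let $n=P_L(H,k)$ and $\lambda=(2L)^{1/T}$. From $m$ labeled traces, form $2T-1$ disjoint groups of size $m'=\lfloor m/(2T-1)\rfloor$. We train prefix classifiers $g_1,\dots,g_{2T-1}$ in turn. Define
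$$w_t(z,j)=\frac{\lambda^{|\{s<t\,:\,g_s\text{ rejects }z^j\}|}}{2L},\qquad W_t(z)=\sum_jw_t(z,j).$$

In round $t$, convert each trace $z$ of group $t$ into one promised prefix. If $z$ is bad, take its first faulty prefix. If $z$ is good and $W_t(z)<1$, take $z^j$ with probability $w_t(z,j)$. In every remaining case, take $z^1$. Given the earlier rounds, these prefixes are independent and identically distributed. Let $g_t$ be the classifier trained on them by Lemma 5(a). Finally, reject a trace if one of its prefixes is rejected by at least $T$ classifiers.

If a bad trace is accepted, at least $T$ classifiers accept its first faulty prefix. By Markov's inequality, this has probability at most
$$\frac{(2T-1)k}{T(m'+1)}\le\frac{4Tk}{m+1}.$$

If a good trace is rejected, some weight reaches $\lambda^T/(2L)=1$. Since $W_1\le1/2$, the total weight grows by at least $1/2$ during rounds that begin with $W_t<1$. The completeness guarantee for $g_t$ gives
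$$\mathbb E\Big[\mathbf 1\{z\text{ good},\,W_t(z)<1\}\,\big(W_{t+1}(z)-W_t(z)\big)\Big]\le\frac{\lambda n}{m'+1}.$$
So a trace is good and rejected with probability at most $2(2T-1)\lambda n/(m'+1)\le8T^2\lambda n/(m+1)$.

The learner therefore has rates $(4Tk,8T^2\lambda n)$ at every sample size. Lemmas 5(b) and 6 turn it into a trace rule, at the cost of a factor $2e$ in each bound. ∎

### 3.5 Verification Past the First Error

The polynomial price depends on the promise. Call a rule a $(k,n)$ *step rule* if it predicts $h$ on any batch of prefixes, promised or not, from the other values of $h$. It must make at most $k$ false acceptances and $n$ false rejections.

**Proposition 13.** *Suppose $H$ has a $(k,n)$ step rule, and labels reveal $h$ on every prefix of a trace. Then traces can be verified with $k$ soundness mistakes and at most $2e(k+1)(\lceil\log_2L\rceil+1)\,n$ completeness mistakes.*

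*Proof.* To *subsample* a trace, choose $t$ uniformly from $\{0,\dots,\lceil\log_2L\rceil\}$ and keep each step independently with probability $2^{-t}$. Suppose the trace has $f\ge1$ wrong steps. When $f\le2^t<2f$, exactly one is kept with probability $f2^{-t}(1-2^{-t})^{f-1}\ge1/(2e)$. Overall, this happens with probability at least $\theta=1/(2e(\lceil\log_2L\rceil+1))$.

In a reference experiment, subsample all traces independently, conditioning each bad trace on keeping exactly one wrong step. Run the step rule on the kept steps. For bad $z_i$, let $a_i$ be the probability that its kept wrong step is accepted. Then $\sum_i a_i\le k$.

To judge $z_i$, subsample the other traces as in the reference experiment, and subsample $z_i$ without conditioning. Reject if the step rule rejects some kept step of $z_i$ when its other kept steps are reported correct.

For good traces this reproduces the reference experiment, so at most $n$ are rejected in expectation. A bad trace is rejected with probability at least $\theta(1-a_i)$. These probabilities sum to at least $\theta$ over any $K+1$ bad traces. The rounding of Lemma 6 finishes the proof. ∎

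## 4 Improving Weak Generators with Statistical Verification

### 4.1 One Round of Feedback Suffices

*Proof of Theorem 4(a).* Fix a problem, and fix one independent draw from each generator for every possible transcript. The search procedure becomes a finite decision tree that queries the verifier. Each query extends an accepted prefix, so the tree is legal. Each leaf holds a trace or an abstention, and a trace reached by the expert is good.

An expert transcript records one path of such a tree. Calling the generators with fresh randomness off this path completes the tree with the correct distribution, and uses no labels. We thus have $m$ independent trees with their expert leaves.

On a new problem, build its tree and insert it among these at a random position. Predict its leaf by Lemma 7, and call the content of that leaf the *proposal*. The predicted leaf differs from the expert's with probability at most $d/(m+1)$.

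Next, compute proposals for $m$ fresh problems, and have the expert label those that are traces. At test time, insert the test proposal among the $m$ proposals at a random position and discard the abstentions. If the test proposal is a trace, output it when a $(K,C_L(H,K))$ trace rule accepts it. Otherwise abstain.

Given the first sample, the $m+1$ proposals are independent and identically distributed. A bad proposal is therefore output with probability at most $K/(m+1)$. A good one is rejected with probability at most $C_L(H,K)/(m+1)$.

If we abstain, then the expert's leaf is an abstention, or the predicted leaf is wrong, or a good proposal was rejected. The total probability is at most $p^*+(d+C_L(H,K))/(m+1)$. Theorem 1(b) gives $d\le2K+2C_L(H,K)$. ∎

This recovers the rates of [1] in expectation, up to constants. Indeed, take an online trace verifier with mistake bounds $(M_s,M_c)$ and run it through a batch in any fixed order. It judges each trace using only earlier labels, so $C_L(H,M_s)\le M_c$.

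The theorem also covers classes with no finite online bound. Suppose a step is correct when its rational score is at least an unknown threshold. Accept a prefix when its score is at least that of some other good prefix. This is a $(0,1)$ prefix rule. Theorems 1(a) and 4(a) give a generator that is never wrong and abstains with probability at most $p^*+3/(m+1)$, for every $L$.

### 4.2 A Converse

We use the following conventions. Problems may carry tags that verifiers ignore, and a generator may end a trace before step $L$. A procedure outputs only complete traces produced by the generator. It may adaptively ask the expert about any promised prefixes that the generator produces on the training problems.

*Proof of Theorem 4(b).* Given a distribution over traces $(x,\tau)$, tag the problem $x$ with $\tau$, and let the generator recite $\tau$. Then $p^*$ is the probability that the trace is bad. The label of a training trace determines every answer the expert can give about it. So the procedure is a learner for traces, where outputting $\tau$ means accepting it. Moreover,
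$$\Pr[\text{good and rejected}]=\Pr[\text{abstain}]-p^*+\Pr[\text{bad and accepted}]\le\frac{a+b}{m+1}.$$
The learner has rates $(a,a+b)$. Apply Lemmas 5(b) and 6. ∎

The price of length therefore applies to generation too. Take the class of Theorem 2(b), a large $L$, and any $m\ge kL$. Pad the batch of Lemma 12 to size $m+1$, and apply the argument above with Lemma 5(b). Any procedure that always keeps its probability of a bad output at most $K/(e(m+1))$ must, on some instance, abstain with probability $p^*+\Omega(L^{1/T-\varepsilon}/m)$.

## 5 Conclusions and Future Research

The online equivalence between prefix and trace verification survives in statistical learning at both ends of the soundness–completeness tradeoff. In between, the worst-case price of length has exponent exactly $1/\lfloor K/k\rfloor$. The tradeoff for traces, in turn, characterizes the amplification of weak generators.

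**Open questions.** Our procedures are information-theoretic, and the generator in Theorem 4 may explore an exponentially large search tree. Efficient versions for natural classes would be valuable. We do not know whether Theorem 2(a) holds with linear dependence on $n$ at the same budget. We also do not know whether the logarithm in Proposition 13 is necessary, or whether that proposition holds when the expert reports only the first error.
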